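\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\floatname{algorithm}{Mechanism}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\vecc}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{How Many Tiers Can a Blockchain Fee Mechanism Keep Stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The tiered pricing mechanism of Kiayias, Koutsoupias, Lazos and Panagiotakos sells block space at $k$ different delays and runs a copy of EIP-1559 in each tier. Its market-clearing prices are known to exist and to be unique. We determine when the update rule can hold them, for fixed tier sizes and delays and for updates driven by expected demand.

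Let $\eta$ be the step size and let $L$ bound the price sensitivity of a regular load. A single tier is locally stable if $\eta L<2$. We find the exact worst-case threshold for $k$ tiers. If consecutive prices have ratios $\mu_1,\ldots,\mu_{k-1}$, then even with the best tier sizes the threshold is lower by the factor
\[
\Gamma=1+\sum_{j<k}\frac{1+\sqrt{\mu_j}}{1-\sqrt{\mu_j}}.
\]
This is at least $k$, and it is $\Omega(k^2)$ when the highest and lowest prices are within a fixed factor.

We then show that the loss can be avoided, by applying EIP-1559 to the \emph{differences} between consecutive prices. For any number of tiers and any delays, the resulting mechanism is locally stable if $\eta L<2$ and converges globally if $\eta(L+1)<2$. A quadratic cost does remain in the worst-case asymptotic rate of convergence, and we prove that no smooth memoryless rule escapes it.
\end{abstract}

\section{Introduction}

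A blockchain with a single transaction fee treats a liquidation that must settle in seconds like a payment that could wait for an hour. Under congestion the first kind of transaction sets the price, and the second is excluded. Kiayias, Koutsoupias, Lazos and Panagiotakos~\cite{KKLP} proposed \emph{Tiered Pricing} as a remedy. Block space is split into tiers with increasing delays. The delays are tuned slowly, so that tier $j+1$ costs at most a fraction $\mu_j$ of tier $j$. The prices are tuned after every block, each by its own copy of Ethereum's EIP-1559 rule~\cite{EIP1559}.

The analysis in~\cite{KKLP} shows that for any fixed sizes and delays exactly one price vector fills every tier in expectation. The diversity guarantees of the mechanism are statements about this vector. Whether the update rule approaches it is examined there by simulation. It is natural to hope for a theorem saying that the tiered rule behaves well whenever EIP-1559 does.

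The obstacle is that tiers are substitutes. A user choosing between tiers that cost 100 and 90 is deciding whether faster service is worth 10. If the first price rises by one percent and the second falls by one percent, the cost of that decision rises by nineteen percent. Users then move to the slower tier in large numbers, and each copy of EIP-1559 compares this movement with the size of its own tier, which is only a fraction of the block. Both copies overreact, and the users move back. We compute exactly how much this effect costs, and which part of the cost a better rule can recover.

\medskip
\noindent{\bf Our Contributions.}
We work in the model of~\cite{KKLP}, with regular loads and with tier sizes and delays held fixed. Except in Proposition~\ref{prop:random}, prices respond to expected demand. We measure the price sensitivity of a load by its \emph{slope} $L$ (Definition~\ref{def:slope}). With one tier and step size $\eta$, the worst-case threshold for local stability is $\eta L=2$.

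Our first result is the exact worst-case threshold of Tiered Pricing, for all tier sizes, step sizes and price ratios (Theorem~\ref{thm:threshold}). With a common step size and the best tier sizes it is $\eta L\Gamma=2$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\mu)=1+\sum_{j=1}^{k-1}\frac{1+\sqrt{\mu_j}}{1-\sqrt{\mu_j}}.
\end{equation}
Consequently, if the prices span a factor $H$, at most $1+\sqrt{\ln H/(2\eta L)}$ tiers can be stable under all loads of slope $L$. The loss is large already for few tiers. With Ethereum's step size, one tier tolerates slopes up to $16$, whereas four tiers with halving prices are unstable under a load of slope $1$. Smaller steps restore stability, but the chain then admits at least $\Gamma L\sigma/2$ blocks' worth of excess transactions while adjusting to a rise of all values by a factor $e^\sigma$ (Theorem~\ref{thm:surge}).

Our second result is that the factor $\Gamma$ can be removed. \emph{Premium Pricing} offers the same menu and has the same market-clearing prices. It applies the EIP-1559 update to the premium of tier $j$ over tier $j+1$, using the total demand of the first $j$ tiers. It is locally stable if $\eta L<2$, and it converges from all positive initial premiums if $\eta(L+1)<2$ (Theorem~\ref{thm:premium}). Neither condition involves the number of tiers, their sizes or their delays. The discount functions may be heterogeneous and correlated with values, although correlation can increase $L$.

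Our third result limits any further improvement. For a fixed price span $H\ge2$, every smooth memoryless rule that does not know the load has relaxation time $\Omega(k^2)$ under some load (Theorem~\ref{thm:universal}). This holds even if each price may depend on the demand of all tiers, and even if the price sensitivity is bounded from both sides by $L$. For equal tiers, equal ratios and $L>1$, Premium Pricing is within a factor $16$ of this bound (Theorem~\ref{thm:rate}).

These results are consistent with the existence and uniqueness theorems of~\cite{KKLP}, which we use. We do not analyze the slower updates of the delays and of the number of tiers, nor the incentives of block producers.

\subsection{Related Work}

The closest work is~\cite{KKLP}, whose model we adopt. The incentives of EIP-1559 were analyzed in~\cite{Roughgarden}. For a single price, \cite{Leonardos21} proves convergence for small steps and chaos for large ones, and \cite{Ferreira} exhibits instability and proposes a different update. Average block sizes can remain close to the target even without convergence~\cite{Leonardos23}; we borrow the telescoping argument of that paper to count excess transactions. The single-price condition $\eta L<2$ is a standard linearization. It appears for instance in~\cite{Zhou}, which shows that lagged traffic between chains shrinks the range of safe steps. The instability there comes from feedback lag and its boundary is found numerically, whereas ours occurs without lag. A different way to serve patient users, which keeps one base fee, is proposed in~\cite{Guo}.

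For several resources, \cite{Diamandis} interprets fee updates as gradient descent on a dual objective, and \cite{Angeris} proves regret bounds for them. The policies of~\cite{Crapis} take substitution into account through an estimated model of demand. Premium Pricing needs no such estimate. The stabilization time of several prices is bounded from below in~\cite{KKPZ}, under the assumption that the demand for each resource depends only on its own price. That assumption excludes the effect studied here.

Convergence results for t\^atonnement, such as~\cite{ColeFleischer,CCD}, take steps that shrink with the elasticity of the individual goods. The elasticity of an individual tier can be arbitrarily large at a fixed slope, so they do not give a step size independent of the tiers. Our convergence proof follows the method of comparing a convex potential with the entropy~\cite{BDX,CCD,BBT}. Viewing a product line as a sequence of upgrades is classical~\cite{Wilson,JohnsonMyatt}, and so is ironing~\cite{MussaRosen,Myerson}. Lemma~\ref{lem:ironing} combines these ideas into a comparison whose constant does not depend on the tiers. The propagation argument in Theorem~\ref{thm:surge}(b) is modeled on Nesterov's lower bound for first-order methods~\cite{Nesterov}.

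\section{Preliminaries}

We recall the steady state model of~\cite{KKLP} and add one parameter to it.

\subsection{Tiered Blockchains}

The blockchain has throughput $B$, and $n>B$ transactions arrive per block. Each has a type $(v,h)$, drawn independently from a distribution $F$ called the \emph{load}, and is worth $v\cdot h(d)$ if served with delay $d$. Transactions that are not served leave.

There are $k$ tiers, with fixed delays $1=d_1<\cdots<d_k$ and fixed target sizes $B_j=a_jB>0$, where $\sum_j a_j=1$. We write $\vecc B=(B_1,\ldots,B_k)$ and $h_j=h(d_j)$. Staying out is treated as tier $k+1$, with $h_{k+1}=p_{k+1}=0$. Given prices $\vecc p$, each transaction chooses a tier maximizing $vh_j-p_j$, and $T_j(\vecc p)$ is the expected number that choose tier $j$.

For $j\in[k]$, define the \emph{premium}, the cumulative demand and the cumulative share by
\[
g_j=p_j-p_{j+1},\qquad S_j=T_1+\cdots+T_j,\qquad A_j=a_1+\cdots+a_j.
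\]
A price vector is \emph{ordered} if all its premiums are positive. Given $\mu\in(0,1)^{k-1}$, it \emph{obeys} $\mu$ if $p_{j+1}\le\mu_jp_j$ for all $j<k$. This is the constraint that Tiered Pricing imposes. It \emph{has ratios} $\mu$ if all these inequalities are equalities, and then $p_1/p_k$ equals $H:=1/\prod_j\mu_j$.

\subsection{Distributional Assumptions}

\begin{definition}[Regular load~\cite{KKLP}]
A load is regular if every discount function $h:\mathbb R_{\ge1}\to[0,1]$ is continuous, strictly decreasing and tends to $0$, and if, given $h$, the value $v\in[0,1]$ has a positive density $f(v|h)$.
\end{definition}

For each $h$, ties between tiers occur at finitely many values of $v$. Hence $T$ is continuous under a regular load. We use the following result.

\begin{fact}[{\cite[Theorems 1 and 2, Proposition 4]{KKLP}}]\label{fact:unique}
For all sizes and delays and every regular load, there is exactly one $\vecc p^*\in\mathbb R^k_{\ge0}$ with $T(\vecc p^*)=\vecc B$.
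\end{fact}

We call $\vecc p^*$ the \emph{clearing prices}. They are ordered: if $p_j\le p_{j+1}$ for some $j<k$ then tier $j+1$ is empty, and if $p_k=0$ then all $n>B$ transactions enter.

Even one price oscillates when values are very concentrated, so some bound on concentration is needed.

\begin{definition}[Slope]\label{def:slope}
The slope of a regular load is $\frac nB\cdot\E_h\left[\operatorname{ess\,sup}_v\, v f(v|h)\right]$.
\end{definition}

With one tier and slope at most $L$, multiplying the price by $e^\varepsilon$ lowers demand by at most $\varepsilon LB$. If $v$ is independent of $h$ and $h(1)=1$, the slope is the best constant in this statement. Otherwise it can be larger than the best constant. The slope does not depend on the tiers.

\section{Dynamic Stability}

We now describe how prices move and what we ask of them. Throughout, step sizes lie in $(0,1)$, and $\varphi$ is either the linear factor $\varphi(u)=1+u$ of EIP-1559 or the exponential factor $\varphi(u)=e^u$ of EIP-4844~\cite{EIP4844}. Results hold for both unless we say otherwise.

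\begin{definition}[Per-tier rule]
The per-tier rule with steps $\eta_1,\ldots,\eta_k$ admits $\min\{T_j,2B_j\}$ transactions to tier $j$ and sets
\[
p_j'=p_j\cdot\varphi\big(\eta_j\cdot\min\{T_j(\vecc p)/B_j-1,\ 1\}\big).
\]
\end{definition}

The price update of Tiered Pricing is the linear case with all $\eta_j=1/8$.

\begin{definition}[Dynamic stability]
A rule is dynamically stable under a load if, for every neighborhood of $\vecc p^*$, all trajectories starting close enough to $\vecc p^*$ stay in that neighborhood and converge to $\vecc p^*$.
\end{definition}

We use two textbook criteria. A rule is not dynamically stable if its update map is $C^1$ near $\vecc p^*$ and the Jacobian at $\vecc p^*$ has an eigenvalue of modulus greater than $1$. A continuous rule is dynamically stable if some continuous function has a strict minimum at $\vecc p^*$ and is strictly decreased by the update at all other nearby points. Our function is the usual dual of welfare maximization,
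\[
\Phi(\vecc p)=n\cdot\E\Big[\max_{j\le k+1}(vh_j-p_j)\Big]+\sum_{j\in[k]}B_jp_j.
\]
Let $J$ be the tier that a transaction chooses at $\vecc p$. The total gain from choosing again when the prices become $\vecc p'$ is
\[
D(\vecc p,\vecc p')=n\cdot\E\Big[\max_{j\le k+1}(vh_j-p_j')-(vh_J-p'_J)\Big]\ge0.
\]
From the definitions and $p_j=\sum_{i\ge j}g_i$,
\begin{equation}\label{eq:identity}
\Phi(\vecc p')-\Phi(\vecc p)-D(\vecc p,\vecc p')
=\sum_j\big(B_j-T_j(\vecc p)\big)(p_j'-p_j)
=\sum_j\big(A_jB-S_j(\vecc p)\big)(g_j'-g_j).
\end{equation}
Thus $\Phi$ is convex, and its continuous subgradient $\vecc B-T$ is its gradient. By Fact~\ref{fact:unique}, $\vecc p^*$ is its only minimizer among ordered vectors.

The next lemma bounds $D$ by a sum with one term per premium. If every discount function used every tier, the premiums would be separate markets and such a bound would be immediate. In general different users skip different tiers. We improve the skipped tiers until they are just worth considering, which can only increase the gain from choosing again.

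\begin{lemma}\label{lem:ironing}
Let $\psi(r)=r\ln r-r+1$. For every regular load of slope at most $L$ and all ordered $\vecc p,\vecc p'$,
\[
D(\vecc p,\vecc p')\le LB\sum_{j\in[k]}g_j\,\psi(g_j'/g_j).
\]
\end{lemma}
\begin{proof}
Fix $h$ and take the least concave majorant, on $[0,p_1]$, of the points $(p_j,h_j)$ for $j\le k+1$. Let $\bar h_j\ge h_j$ be its value at $p_j$, and let $c_j=(\bar h_j-\bar h_{j+1})/g_j$ be its derivative on $(p_{j+1},p_j)$. Concavity gives $c_1\le\cdots\le c_k$. The last linear piece rises from some point $(p_i,h_i)$ to $(p_1,h_1)$, so $c_1>0$.

Ignore the finitely many $v$ with $vc_i=1$ for some $i$. The quantity
\[
v\bar h_j-p_j=\sum_{i\ge j}g_i(vc_i-1)
\]
is uniquely maximized at the first index $J$ with $vc_J>1$, or at $J=k+1$ if there is none. The point $p_J$ is an endpoint or a kink of the majorant, so $\bar h_J=h_J$. Since $\bar h_j\ge h_j$ for all $j$, the tier $J$ is also the true choice at $\vecc p$.

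Let $r_i=g_i'/g_i$. Then
\[
\max_j(vh_j-p_j')\le\max_j\sum_{i\ge j}g_i(vc_i-r_i)\le\sum_i g_i(vc_i-r_i)^+,
\]
while $vh_J-p_J'=\sum_i g_i(vc_i-r_i)\ind{vc_i>1}$. So the gain of this transaction is at most
\[
\sum_i g_i\,|vc_i-r_i|\cdot\ind{vc_i\text{ lies between $1$ and }r_i}.
\]
Let $m_h=\operatorname{ess\,sup}_v vf(v|h)$. Using $f(v|h)\le m_h/v$ and substituting $y=vc_i$, the $i$-th term has conditional expectation at most
\[
m_hg_i\int_1^{r_i}\frac{r_i-y}{y}\,dy=m_hg_i\psi(r_i).
\]
The lemma follows from $n\cdot\E[m_h]\le LB$.
\end{proof}

\section{A Stable Mechanism}

We first find the stability threshold of the per-tier rule. The load that attains it also suggests the repair.

\subsection{When Tiered Pricing is not Stable}

Lemma~\ref{lem:ironing} is tight when all users have the same discount function and the logarithm of the value is uniform in the relevant range.

\begin{definition}[Hard load]\label{def:hard}
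Given $L>0$, let $\theta_j=e^{-A_j/L}$, $\underline\theta=e^{-(n+B)/(2LB)}$, $\alpha=2LB/(n-B)$ and
\[
f_L(v)=\frac{LB}{nv}\cdot\min\{1,(v/\underline\theta)^\alpha\}\qquad\text{for }0<v\le1.
\]
Given also $\mu$, choose an ordered $\vecc p^*$ with ratios $\mu$, scaled so that $\sum_jg_j^*/\theta_j\le1$. The hard load for $(L,\mu)$ draws $v$ from $f_L$ and gives all transactions one discount function, which satisfies $h_j=\sum_{i\ge j}g_i^*/\theta_i$ and is extended to be continuous and strictly decreasing to $0$.
\end{definition}

The function $f_L$ has mass $(n+B)/(2n)$ above $\underline\theta$ and $(n-B)/(2n)$ below it. So the hard load is regular and has slope $L$. The largest permitted scale gives $h(1)=1$. We have $1>\theta_1>\cdots>\theta_k>\underline\theta$, and $n\Pr[v>\theta]=LB\ln(1/\theta)$ for $\theta\in[\underline\theta,1]$. Moreover,
\[
vh_j-p_j=\sum_{i\ge j}\frac{g_i^*}{\theta_i}\Big(v-\theta_i\frac{g_i}{g_i^*}\Big).
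\]
Near $\vecc p^*$ the thresholds $\theta_ig_i/g_i^*$ decrease in $i$ and lie in $(\underline\theta,1)$. A transaction chooses one of the first $j$ tiers exactly when $v$ exceeds the $j$-th threshold. Therefore, near $\vecc p^*$,
\begin{equation}\label{eq:hard}
S_j(\vecc p)=B\big(A_j-L\ln(g_j/g_j^*)\big).
\end{equation}
In particular, $\vecc p^*$ is indeed the vector of clearing prices. The Hessian $M$ of $\Phi$ at $\vecc p^*$ is given by
\begin{equation}\label{eq:hessian}
\delta^\top M\delta=LB\sum_j\frac{(\delta_j-\delta_{j+1})^2}{g_j^*},
\end{equation}
where $\delta_{k+1}=0$.

If an ordered $\vecc p$ has ratios $\mu$, the substitution $\delta_j=\sqrt{p_j}\,z_j$ gives
\begin{equation}\label{eq:Q}
\sum_j\frac{(\delta_j-\delta_{j+1})^2}{g_j}=Q_\mu(z):=z_k^2+\sum_{j<k}\frac{(z_j-\sqrt{\mu_j}\,z_{j+1})^2}{1-\mu_j}.
\end{equation}
For positive weights $\vecc w$, define
\[
\kappa(\vecc w,\mu)=\max_{z\ne0}\frac{Q_\mu(z)}{\sum_jw_jz_j^2}.
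\]
This is the largest eigenvalue of an explicit tridiagonal matrix, and it is continuous in $\mu$.

\begin{lemma}\label{lem:kappa}
Let $s_j=\sqrt{\mu_j}$ for $0<j<k$, let $s_0=s_k=0$, and let $\gamma_j=\frac1{1-s_j}+\frac{s_{j-1}}{1-s_{j-1}}$. Then $\sum_j\gamma_j=\Gamma$, the function $\kappa$ is nondecreasing in each $\mu_j$, and
\[
\frac{\Gamma}{\sum_jw_j}\le\kappa(\vecc w,\mu)\le\max_j\frac{\gamma_j}{w_j}.
\]
For $k\ge2$ we have $\Gamma>\max\{k,\ 4(k-1)^2/\ln H\}$.
\end{lemma}
\begin{proof}
The sum of the $\gamma_j$ is~\eqref{eq:Gamma}. For given $y_j=|z_j|$, the form $Q_\mu$ is largest when the signs alternate, and it then equals
\[
y_k^2+\sum_{j<k}\frac{(y_j+s_jy_{j+1})^2}{1-s_j^2}.
\]
This is nondecreasing in each $s_j$, and it equals $\Gamma$ at $y=(1,\ldots,1)$. By Cauchy--Schwarz, $(y_j+s_jy_{j+1})^2\le(1+s_j)(y_j^2+s_jy_{j+1}^2)$, so it is at most $\sum_j\gamma_jy_j^2$.

Finally, $\frac{1+s_j}{1-s_j}=\coth\big(\frac14\ln\frac1{\mu_j}\big)$ exceeds both $1$ and $4/\ln(1/\mu_j)$. Since $\sum_j\ln(1/\mu_j)=\ln H$, the last claim follows from the inequality of the arithmetic and harmonic means.
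\end{proof}

\begin{theorem}\label{thm:threshold}
Fix the sizes, the delays, $\mu$, $L$ and the steps of the per-tier rule, and let $w_j=a_j/\eta_j$.
\begin{enumerate}
\item[(a)] If $L\cdot\kappa(\vecc w,\mu)<2$, the rule is dynamically stable under every regular load of slope at most $L$ whose clearing prices obey $\mu$.
\item[(b)] If $L\cdot\kappa(\vecc w,\mu)>2$, the rule is not dynamically stable under the hard load for $(L,\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\delta=\vecc p'-\vecc p$ be the change made by the rule at $\vecc p$. As $\vecc p\to\vecc p^*$,
\[
T_j-B_j=(1+o(1))\frac{Bw_j\delta_j}{p_j}
\qquad\text{and}\qquad
g_j\psi(g_j'/g_j)=(1+o(1))\frac{(\delta_j-\delta_{j+1})^2}{2g_j}.
\]
Combine \eqref{eq:identity}, Lemma~\ref{lem:ironing} and \eqref{eq:Q}, applied with the ratios of $\vecc p$. Since $\kappa$ is continuous and monotone in the ratios, we get
\[
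\Phi(\vecc p')-\Phi(\vecc p)\le-B\Big(1-\frac{L\cdot\kappa(\vecc w,\mu)}2-o(1)\Big)\sum_j\frac{w_j\delta_j^2}{p_j}.
\]
By Fact~\ref{fact:unique}, $\delta\neq0$ for $\vecc p\ne\vecc p^*$. So $\Phi$ strictly decreases at all other points near $\vecc p^*$.

(b) The update is smooth near $\vecc p^*$, with Jacobian $I-\operatorname{diag}(p_j^*/(Bw_j))\,M$ at $\vecc p^*$. By \eqref{eq:hessian} and \eqref{eq:Q}, the largest eigenvalue of the subtracted matrix is
\[
\max_{\delta\ne0}\frac{\delta^\top M\delta}{B\sum_jw_j\delta_j^2/p_j^*}=L\cdot\kappa(\vecc w,\mu)>2.
\]
Hence the Jacobian has an eigenvalue below $-1$.
\end{proof}

The designer may try to choose the sizes and steps well. Lemma~\ref{lem:kappa} says exactly how much this can achieve. Let $\bar\eta=(\sum_ja_j/\eta_j)^{-1}$ be the harmonic mean of the steps, weighted by size.

\begin{corollary}\label{cor:Gamma}
Let $k\ge2$. If a per-tier rule, with any sizes and steps, is dynamically stable under the hard load for $(L,\mu)$, then
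\[
\bar\eta L\Gamma\le2,\qquad\text{and hence}\qquad k\le\min\left\{\frac2{\bar\eta L},\ 1+\sqrt{\frac{\ln H}{2\bar\eta L}}\right\}.
\]
Conversely, if $\eta L\Gamma<2$, the common step $\eta$ and the shares $a_j=\gamma_j/\Gamma$ give dynamic stability under every regular load of slope at most $L$ whose clearing prices obey $\mu$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:kappa}, $\kappa(\vecc w,\mu)\ge\bar\eta\Gamma$, with equality when $\vecc w$ is proportional to $(\gamma_j)_j$. Apply Theorem~\ref{thm:threshold}.
\end{proof}

Small steps have a concrete cost. Suppose that all values have just risen by a factor $e^\sigma>1$, so that the prices start at $\vecc p(0)=e^{-\sigma}\vecc p^*$. We call this a \emph{surge} of size $\sigma$. Its \emph{excess} is the lower limit, as $t\to\infty$, of the number of transactions admitted in the first $t$ blocks minus $tB$.

We also consider tiers that use their own history. In a \emph{local rule}, the next price of tier $j$ is a continuous function of its initial price and its own past demands. It equals the initial price as long as all those demands have been $B_j$.

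\begin{theorem}\label{thm:surge}
Fix the sizes, the delays, $\mu$ and $L$, with $k\ge2$.
\begin{enumerate}
\item[(a)] Suppose that a per-tier rule is dynamically stable under the hard load for $(L,\mu)$. Under any regular load, if its prices converge to $\vecc p^*$ after a surge of size $\sigma$, the excess is at least $\Gamma LB\sigma/2$.
\item[(b)] Under the hard load, for every local rule and all sufficiently small $\sigma$, each of the first $k$ blocks after the surge has total demand $(1+L\sigma)B$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let tier $j$ admit $B_j(1+x_j(t))$ transactions in block $t$. Since $\ln\varphi(u)\le u$,
\[
\ln\frac{p_j(t)}{p_j(0)}\le\eta_j\sum_{\tau<t}x_j(\tau).
\]
The left side tends to $\sigma$. So the excess is at least $\sum_jB_j\sigma/\eta_j=B\sigma/\bar\eta$, and Corollary~\ref{cor:Gamma} applies.

(b) For $\sigma=0$ the trajectory is constant. By continuity, for small $\sigma$ equation~\eqref{eq:hard} holds in blocks $0,\ldots,k-1$. We show by induction on $t\le k-1$ that $p_j(t)=p_j(0)$ for all $j>t$. Assume this up to time $t$, and let $j\ge t+2$. The premiums $g_{j-1}$ and $g_j$ have not changed so far. By \eqref{eq:hard}, $S_{j-1}$ and $S_j$ have both exceeded their targets by $LB\sigma$ in every block. Hence $T_j$ has always been $B_j$, and $p_j(t+1)=p_j(0)$. In particular $g_k=p_k$ is unchanged in blocks $0,\ldots,k-1$, so $S_k=(1+L\sigma)B$ in each of them.
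\end{proof}

\subsection{The Premium Pricing Mechanism}

Equation~\eqref{eq:hard} shows that the hard load consists of $k$ separate markets. The $j$-th one sells the upgrade from tier $j+1$ to tier $j$. Its price is $g_j$, its demand is $S_j$ and its supply is $A_jB$. Mechanism~\ref{alg:premium} runs EIP-1559 in these markets and measures each imbalance against the whole block.

\begin{algorithm}[h]
\caption{The Premium Pricing update, with step $\eta$. It takes the current premiums and the demands in the last block, and returns the new premiums and prices.}
\label{alg:premium}
\begin{algorithmic}[1]
\Function{UpdatePremiums}{$(g_j,T_j)_{j\in[k]}$}
\State $p'_{k+1}:=0$
\For{$j:=k$ down to $1$}
\State $x_j:=\min\{(T_1+\cdots+T_j)/B-A_j,\ 1\}$ \Comment{Imbalance of the $j$ fastest tiers}
\State $g_j':=g_j\cdot\varphi(\eta x_j)$
\State $p_j':=p_{j+1}'+g_j'$
\EndFor
\State return $(g'_j,p_j')_{j\in[k]}$
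\EndFunction
\end{algorithmic}
\end{algorithm}

A block admits up to $2B$ transactions, faster tiers first. It therefore reveals $\min\{S_j,2B\}$, which determines $x_j$. For $k=1$ and linear $\varphi$ the mechanism is EIP-1559.

Users still choose from a posted menu of delays and prices, and the prices remain ordered at all times. The only ordered fixed point is $\vecc p^*$. So the steady state, and every diversity policy that it implements, is the same as under Tiered Pricing.

\section{Premium Pricing is Stable}

Under the hard load, the Jacobian of Premium Pricing at $\vecc p^*$ is $(1-\eta L)I$, so the mechanism is unstable if $\eta L>2$. If $L>1$, the exponential update with $\eta=1/L$ undoes a small surge of this load in one block, in contrast to Theorem~\ref{thm:surge}(b). Under a general load the upgrade markets interact. We show that this never lowers the threshold, and then turn to the rate of convergence.

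\subsection{Convergence for Any Number of Tiers}

We need an elementary inequality, which is proved in the appendix.

\begin{lemma}\label{lem:scalar}
If $|u|<1$ and $r=\varphi(u)$, then $u(r-1)\ge u^2/2$ and $\psi(r)\le u(r-1)/(2-|u|)$.
\end{lemma}

\begin{theorem}\label{thm:premium}
Consider Premium Pricing with step $\eta$, with any number of tiers, any sizes and any delays, under a regular load of slope at most $L$.
\begin{enumerate}
\item[(a)] If $\eta L<2$, it is dynamically stable.
\item[(b)] If $\eta(L+1)<2$, it converges to $\vecc p^*$ from every ordered $\vecc p(0)$. Moreover, with $\beta=\eta L/(2-\eta)<1$,
\[
\sum_{t\ge0}\sum_{j\in[k]}g_j(t)\,x_j(t)^2\le\frac{2(L+p_1(0))}{(1-\beta)\eta}.
\]
\item[(c)] If $\eta(L+1)<2$ and $\varphi$ is exponential, a surge of size $\sigma$ has excess exactly $B\sigma/\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e_j=S_j/B-A_j\ge-1$, so that $x_j=\min\{e_j,1\}$, and let $r_j=\varphi(\eta x_j)$. Then $e_j(r_j-1)\ge x_j(r_j-1)\ge\eta x_j^2/2$. By \eqref{eq:identity} and Lemmas~\ref{lem:ironing} and~\ref{lem:scalar},
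\begin{equation}\label{eq:descent}
\Phi(\vecc p')-\Phi(\vecc p)\le-B\sum_j\Big(1-\frac{\eta L}{2-\eta|x_j|}\Big)\,g_jx_j(r_j-1).
\end{equation}
Near $\vecc p^*$ all $x_j$ are small, and they vanish together only at $\vecc p^*$. This proves (a).

For (b), each factor in large parentheses is at least $1-\beta$. Also $\Phi\ge0$, and $\Phi(\vecc p(0))\le B(L+p_1(0))$ because
\begin{equation}\label{eq:mean}
n\cdot\E[v]=n\cdot\E_h\int_0^1vf(v|h)\,dv\le LB.
\end{equation}
Summing \eqref{eq:descent} over $t$ gives the stated bound. The trajectory is bounded, since $\Phi(\vecc p)\ge B_1p_1$ and $\Phi$ does not increase. By continuity, every limit point satisfies $g_je_j=0$ for all $j$.

It remains to rule out vanishing premiums. We claim that at a limit point every $e_j$ is nonnegative, and that $e_j>0$ whenever $g_j=0$. We use downward induction on $j$.
\begin{itemize}
\item If $g_j>0$, then $e_j=0$.
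\item If $j=k$ and $g_k=0$, then all $n>B$ transactions choose to enter, so $e_k>0$.
\item If $j<k$ and $g_j=0$, then tier $j+1$ is empty. So $S_j=S_{j+1}$ and $e_j=e_{j+1}+a_{j+1}>0$.
\end{itemize}
It follows that there are $\varepsilon>0$ and $t_0$ such that, for $t\ge t_0$, $g_j(t)<\varepsilon$ implies $x_j(t)>0$. Otherwise some subsequence would converge to a point with $g_j=0$ and $e_j\le0$ for some $j$. Each update multiplies a premium by at least $1-\eta$. Therefore $g_j(t)\ge\min\{g_j(t_0),(1-\eta)\varepsilon\}$ for all $t\ge t_0$. Every limit point is thus ordered and has all $e_j=0$, so it equals $\vecc p^*$.

For (c), block $t$ admits $\min\{S_k,2B\}=B(1+x_k(t))$ transactions, and $\eta\sum_{\tau<t}x_k(\tau)=\ln(g_k(t)/g_k(0))$ tends to $\sigma$.
\end{proof}

Sampling noise does not bring back a dependence on $k$ in the same error measure. The proof of the next statement is in the appendix.

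\begin{proposition}\label{prop:random}
Under the assumptions of Theorem~\ref{thm:premium}(b), suppose that $n$ transactions are sampled afresh for each block and that $\widehat S_j$ of them choose one of the first $j$ tiers. Use the linear update without a cap, $g_j'=g_j(1+\eta(\widehat S_j/B-A_j))$. Then, with $e_j=S_j/B-A_j$,
\[
\frac1t\sum_{\tau<t}\E\Big[\sum_jg_j(\tau)\,e_j(\tau)^2\Big]\le\frac1{1-\beta}\Big(\frac{L+p_1(0)}{\eta t}+\frac{\beta L}{B}\Big).
\]
\end{proposition}

\subsection{A Lower Bound for All Memoryless Rules}

Theorem~\ref{thm:premium} bounds the accumulated error independently of $k$. One could ask for more, namely that every small error decays geometrically at a rate independent of $k$. We show that this is impossible for a wide class of rules.

A \emph{smooth memoryless rule} is a map $\vecc p'=R(\vecc p,T)$ that is $C^1$ near every point $(\vecc p,\vecc B)$ with $\vecc p$ ordered, and satisfies $R(\vecc p,\vecc B)=\vecc p$. It may depend on $n$, $L$, $\mu$ and the tiers, but not on $F$. Both rules above belong to this class. Let $\rho$ be the spectral radius of the Jacobian of $\vecc p\mapsto R(\vecc p,T(\vecc p))$ at $\vecc p^*$. The \emph{relaxation time} is $1/(1-\rho)$, or $\infty$ if $\rho\ge1$.

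Even one price converges slowly if demand barely reacts to it. We exclude this trivial obstacle.

\begin{definition}[Elastic load]
A regular load is $\ell$-elastic, for the given tiers, if $T$ is $C^1$ near $\vecc p^*$, each $f(\cdot|h)$ is continuous on $(0,1)$, and $vf(v|h)\ge\ell\int_v^1f(y|h)\,dy$ for every type $(v,h)$ that is served at $\vecc p^*$.
\end{definition}

\begin{theorem}\label{thm:universal}
Fix the sizes, the delays, $\mu$ and $L$, with $k\ge2$, and let
\[
\Lambda=\Big(\prod_{j\le k}a_j\cdot\prod_{j<k}(1-\mu_j)\Big)^{-1/k}.
\]
There are two $L$-elastic loads of slope $L$, with the same clearing prices of ratios $\mu$, such that every smooth memoryless rule has relaxation time at least $(\Lambda+1)/2$ under one of them. If $H\ge2$, then $\Lambda\ge k(k-1)/(2\ln H)$.
\end{theorem}
\begin{proof}
Let $\theta=\theta_k=e^{-1/L}$ and choose $\vecc p^*$ with ratios $\mu$ and $p_1^*<\theta$. Then $\sum_jg_j^*/\theta_j<1$. The first load is the hard load with these clearing prices. Its Hessian $M_1$ is given by \eqref{eq:hessian}.

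In the second load the tiers do not interact. The value is again drawn from $f_L$. Independently, the transaction belongs to class $j$ with probability $a_j$. Let $\varepsilon=\frac12\min_ig_i^*$. Class $j$ has a discount function with
\[
h_j=p_j^*/\theta,\qquad h_1<h_j+\varepsilon,\qquad h_{j+1}<\varepsilon.
\]
(In both loads $h(1)<1$, which the model permits.) Near $\vecc p^*$ all premiums exceed $\varepsilon$. So for class $j$ a faster tier is worse than tier $j$, and a slower tier is worse than staying out. The class buys tier $j$ exactly when $v>\theta p_j/p_j^*$. Hence
\[
T_j(\vecc p)=B_j\big(1-L\ln(p_j/p_j^*)\big).
\]
The clearing prices are again $\vecc p^*$, and the Hessian is $M_2=LB\operatorname{diag}(a_j/p_j^*)$.

Both loads have slope $L$. In both, a served type has $v\ge\theta$, so $vf_L(v)=LB/n$ and $\int_v^1f_L\le B/n$. Thus both are $L$-elastic.

The map $\delta\mapsto(\delta_j-\delta_{j+1})_j$ has determinant $1$, so $\det M_1=(LB)^k/\prod_jg_j^*$. Therefore
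\[
\frac{\det M_1}{\det M_2}=\prod_j\frac{p_j^*}{a_jg_j^*}=\Lambda^k.
\]
Let $G$ be the derivative of $R$ with respect to $T$ at $(\vecc p^*,\vecc B)$. The derivative with respect to $\vecc p$ there is $I$, so the Jacobians under the two loads are $I-GM_1$ and $I-GM_2$. Suppose that both have spectral radius at most $\rho<1$. Then all eigenvalues of $GM_1$ and $GM_2$ have modulus in $[1-\rho,1+\rho]$, and
\[
\Lambda^k=\frac{|\det GM_1|}{|\det GM_2|}\le\Big(\frac{1+\rho}{1-\rho}\Big)^k.
\]
This gives $1/(1-\rho)\ge(\Lambda+1)/2$.

For the last claim let $y=(k-1)/\ln H$. We have $1-\mu_j\le\ln(1/\mu_j)$, so the inequality of the arithmetic and geometric means gives $\prod_ja_j\le k^{-k}$ and $\prod_j(1-\mu_j)\le y^{-(k-1)}$. Thus $\Lambda\ge ky^{1-1/k}$. If $H\ge2$, then $y\le2^k$, and $\Lambda\ge ky/2$.
\end{proof}

For evenly spaced tiers this bound is tight up to a constant factor. Thus the larger steps of Premium Pricing come at no loss in the order of the worst-case rate. The proof is in the appendix.

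\begin{theorem}\label{thm:rate}
Under every $\ell$-elastic load of slope at most $L$ whose clearing prices obey $\mu$, Premium Pricing with $\eta\le1/L$ has relaxation time at most $\kappa(\vecc a,\mu)/(\eta\ell)$. If the sizes are equal, the $\mu_j$ are equal, $H\ge2$, $\ell=L>1$ and $\eta=1/L$, this is at most $8\Lambda$.
\end{theorem}

\section{Examples}

We evaluate the bounds at Ethereum's step $\eta=1/8$. All numbers come from the formulas above.

First let each tier cost half as much as the previous one, so that $\Gamma=1+(k-1)(3+2\sqrt2)$. The table gives the slope at which worst-case dynamic stability is lost.

\begin{center}
\begin{tabular}{l|ccccc}
Number of tiers & 1 & 2 & 3 & 4 & 8\\ \hline
Tiered Pricing, best sizes & 16 & 2.34 & 1.26 & 0.87 & 0.38\\
Premium Pricing, any sizes & 16 & 16 & 16 & 16 & 16
\end{tabular}
\end{center}

For $8\le L<15$ the contrast does not depend on the ratios. Since $\Gamma>2$, Tiered Pricing is unstable under the hard load as soon as there are two tiers. Premium Pricing converges globally for every number of tiers.

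Instability is not special to the density $f_L$. Let $n=4B$, let $v$ be uniform on $[0,1]$, and let $h$ be drawn independently from finitely many discount functions. Assume that each of these uses every tier with positive probability at $\vecc p^*$, which is automatic when there is only one. Near $\vecc p^*$,
\[
S_j=4B\Big(1-g_j\cdot\E\Big[\frac1{h_j-h_{j+1}}\Big]\Big),\qquad\text{so}\qquad-\frac{\partial S_j}{\partial g_j}=\frac{(4-A_j)B}{g_j^*}\ge\frac{3B}{g_j^*}.
\]
The Hessian therefore dominates \eqref{eq:hessian} with $L=3$. As in Theorem~\ref{thm:threshold}(b), Tiered Pricing is unstable whenever the ratios of $\vecc p^*$ give $\Gamma>16/3$, whatever the sizes. With four tiers this happens if consecutive prices are within a factor of $30$. With six or more tiers it happens for all delays. The load has slope $4$, so EIP-1559 and Premium Pricing both converge globally under it. The simulations in~\cite{KKLP} use other loads, and we make no claim about them.

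\appendix

\section{Omitted Proofs}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:scalar}}]
Let $r=1+u$. The first claim is clear. For every $u\ge0$ we have $\psi(1+u)\le u^2/2$, because $\psi(1)=\psi'(1)=0$ and $\psi''\le1$ on $[1,\infty)$. For $u<0$, the claim $\psi(r)\le(r-1)^2/(r+1)$ rearranges to $\ln r\le2(r-1)/(r+1)$, which holds for $0<r\le1$.

Now let $r=e^u$. Then
\[
u(r-1)=u^2\int_0^1e^{uy}\,dy\ge u^2(1+u/2)\ge u^2/2
\qquad\text{and}\qquad
\psi(r)=u^2\int_0^1ye^{uy}\,dy.
\]
The ratio of the second integral to the first is the mean $m(u)$ of the distribution on $[0,1]$ with density proportional to $e^{uy}$. We have $m(0)=1/2$. The derivative $m'(u)$ is the variance of this distribution, which lies in $[0,1/4]$. Hence $m(u)\le1/2+|u|/4\le1/(2-|u|)$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:random}}]
Condition on the current prices and let $u_j=\eta(\widehat S_j/B-A_j)\ge-\eta$. The count $\widehat S_j$ is binomial with mean $S_j$, so
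\[
\E[u_j]=\eta e_j\qquad\text{and}\qquad\E[u_j^2]\le\eta^2(e_j^2+S_j/B^2).
\]
The preceding proof shows that $\psi(1+u)\le u^2/(2-\eta)$ for all $u\ge-\eta$. No transaction pays more than $v$, so \eqref{eq:mean} gives $\sum_jg_jS_j=\sum_jp_jT_j\le LB$. By \eqref{eq:identity} and Lemma~\ref{lem:ironing},
\[
\E[\Phi(\vecc p')]-\Phi(\vecc p)\le-\eta B\sum_jg_je_j^2+\beta\eta B\sum_jg_j\Big(e_j^2+\frac{S_j}{B^2}\Big)\le-(1-\beta)\eta B\sum_jg_je_j^2+\beta\eta L.
\]
Take expectations, sum over the first $t$ blocks, and use $\Phi\ge0$ and $\Phi(\vecc p(0))\le B(L+p_1(0))$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:rate}}]
Let $M$ be the Hessian of $\Phi$ at $\vecc p^*$, and fix a direction $\delta$, with $\delta_{k+1}=0$. By \eqref{eq:identity},
\[
D(\vecc p^*,\vecc p^*+\varepsilon\delta)=\tfrac12\varepsilon^2\,\delta^\top M\delta+o(\varepsilon^2).
\]
We first show that
\begin{equation}\label{eq:sandwich}
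\ell\sum_j\frac{B_j\delta_j^2}{p_j^*}\ \le\ \delta^\top M\delta\ \le\ LB\sum_j\frac{(\delta_j-\delta_{j+1})^2}{g_j^*}.
\end{equation}
The upper bound follows from Lemma~\ref{lem:ironing} as $\varepsilon\to0$.

For the lower bound, fix $h$. Let $j_1<\cdots<j_m\le k$ be the tiers that are optimal at $\vecc p^*$ for an interval of values $v\in(0,\infty)$ of positive length, and let $j_{m+1}=k+1$. For $i\in[m]$ put
\[
P_i=p^*_{j_i}-p^*_{j_{i+1}},\qquad\Delta_i=h_{j_i}-h_{j_{i+1}},\qquad E_i=\delta_{j_i}-\delta_{j_{i+1}}.
\]
The thresholds $\tau_i=P_i/\Delta_i$ are positive and strictly decreasing. For small $\varepsilon$, so are the perturbed thresholds $\tau_i'=\tau_i+\varepsilon E_i/\Delta_i$. A transaction that chooses again only among $j_1,\ldots,j_{m+1}$ gains
\[
\sum_i\Delta_i\,|v-\tau_i'|\cdot\ind{v\text{ lies between }\tau_i\text{ and }\tau_i'},
\]
and this is a lower bound on its true gain. Take the conditional expectation and divide by $\varepsilon^2/2$. The lower limit as $\varepsilon\to0$ is at least
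\[
\sum_{i:\,\tau_i<1}\tau_if(\tau_i|h)\frac{E_i^2}{P_i}
\ \ge\ \ell\sum_i\Pr[v>\tau_i\mid h]\,\frac{E_i^2}{P_i}
\ =\ \ell\sum_{q\in[m]}\Pr[J=j_q\mid h]\sum_{i\ge q}\frac{E_i^2}{P_i}.
\]
The inequality uses elasticity at values just above $\tau_i$, which are served, and the continuity of the density. By Cauchy--Schwarz, $\sum_{i\ge q}E_i^2/P_i\ge\delta_{j_q}^2/p^*_{j_q}$. Gains are nonnegative, so Fatou's lemma lets us average over $h$. Since $n\Pr[J=j]=B_j$, we obtain \eqref{eq:sandwich}.

By \eqref{eq:Q} and the monotonicity of $\kappa$, the left side of \eqref{eq:sandwich} is at least
\[
\frac{\ell B}{\kappa(\vecc a,\mu)}\sum_j\frac{(\delta_j-\delta_{j+1})^2}{g_j^*}.
\]
Let $\widetilde M$ be the Hessian of $\Phi$ in the coordinates $g_j$. The two bounds say that the eigenvalues of $\operatorname{diag}(g_j^*/B)\,\widetilde M$ lie in $[\ell/\kappa(\vecc a,\mu),\,L]$. In these coordinates the Jacobian of Premium Pricing is $I-\eta\operatorname{diag}(g_j^*/B)\,\widetilde M$. For $\eta\le1/L$ its eigenvalues lie in $[0,\,1-\eta\ell/\kappa(\vecc a,\mu)]$, which proves the first claim.

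Now let all $a_j=1/k$ and all $\mu_j=\mu_1$. Lemma~\ref{lem:kappa} gives
\[
\kappa(\vecc a,\mu)\le k\,\frac{1+\sqrt{\mu_1}}{1-\sqrt{\mu_1}}\le\frac{4k}{1-\mu_1}=4\Lambda\,(1-\mu_1)^{-1/k}.
\]
If $H\ge2$, then $1-\mu_1\ge1-2^{-1/(k-1)}\ge\frac1{2(k-1)}\ge2^{-k}$. Hence $\kappa(\vecc a,\mu)\le8\Lambda$.
\end{proof}

\end{document}
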